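\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Minimising the commute time of a diffusion with unknown drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Brownian particle, reflected at $0$ and $1$ and started at $0$, is subject to an unknown drift bounded by $a$. A controller, who sees only the path, adds a drift of any size. Her choice at each level must be made by the first visit to that level and can never be changed. We show that, over policies with finitely (but arbitrarily) many decision levels, the minimax expected time to reach $1$ and return is of exact order $\ln^2a$ as $a\to\infty$. The value is $2$ if the drift is known, and exponential in $a$ if the control is chosen in advance. The order $\ln^2a$ persists for H\"older potentials, for potentials with any fixed number of bounded derivatives and, on average, for a Brownian potential. If the control's drift is restricted to be $O(a)$, the value is at least $a^{c/\ln\ln a}$.
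\end{abstract}
\maketitle

\section{Introduction}
Let $X$ start at $0$, be instantaneously reflected at $0$ and $1$, and satisfy
\begin{equation}\label{SDE}
dX_t=dB_t+\mu(X_t)\,dt+\theta(X_t)\,dt\quad\text{on }(0,1).
\end{equation}
Write $T_x$ for the hitting time of $x$, and $\s=\inf\{t>T_1:X_t=0\}$ for the commute time.

Jacka and Hern\'andez-Hern\'andez \cite{JH} introduced the problem of minimising $\E\s$ when the control $\mu$ is chosen at each level by the time of the first visit and is then frozen. For a known $\theta$ the solution is $\mu=-\theta$, with value $2$, and watching the path is of no use. In \cite{HJ} they solved a constrained version with an interior starting point. There the path does help, because it reveals which levels must be crossed in both directions.

Both papers are motivated by simulated tempering. In that application the control corresponds to the weights given to the temperatures, and $\theta$ comes from normalising constants, which are not known. This suggests another use for the path.

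\begin{prob}\label{prob1}
Suppose that the controller knows only that $|\theta|\le a$. How small can she make $\sup_\theta\E\s$, if $\mu$ is to be frozen at each level on the first visit?
\end{prob}

The difficulty is that the path carries information only about levels at which the control is already frozen. Mistakes cannot be corrected where they were made. They can only be offset further up.

We show in Theorem \ref{result} that the answer is of order $\ln^2a$. The policies considered are those of Definition \ref{policy}: they act on the scale function, as in \cite{JH,HJ}, and take decisions at finitely many levels, with no bound on the number. The policy achieving this order obstructs its own particle with many thin barriers. Steep controls are unavoidable: if $|\mu|=O(a)$, the value exceeds every power of $\ln a$. For a Brownian potential, that is for Brox's diffusion \cite{Brox}, the best mean commute time of $[0,L]$, averaged over the potential, is of order $L^2\ln^2L$.

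We know of no earlier bounds for Problem \ref{prob1}. Control of a diffusion with an unknown drift parameter is studied in \cite{FGRW,ACK}, where the control may be changed at any time. Algorithms which learn sampling weights during a run \cite{WL}, or tune them for fast round trips \cite{THT}, revise the weights repeatedly. Estimating a potential by the logarithm of the occupation density is the usual histogram method, and Andreoletti \cite{A} analyses it for Sinai's walk, without control. Our estimator is a regularised form of it. The other borrowed tools are the Ray--Knight theorems and Khasminskii's moment argument \cite{K}.

Section 2 sets up the model. Section 3 constructs the policy and bounds its cost. Section 4 proves the lower bound and the main theorem, and Section 5 lists some open questions.

\section{The model and some notation}
\subsection{The model}
We work with potentials: $W=-2\int_0^\cdot\theta$ is the unknown one, $U=-2\int_0^\cdot\mu$ is the control, and $V=U+W$. More generally, $W$ may be any continuous function with $W(0)=0$, and $U$ any bounded Borel function. Put
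\[
s(dx)=e^{V(x)}dx,\qquad m(dx)=e^{-V(x)}dx,\qquad s(x)=s[0,x],\qquad m(x)=m[0,x].
\]
Then $X$ is the reflecting diffusion with scale function $s$ and speed measure $2m$. For $\alpha\in(0,1]$ and an integer $j\ge1$, define
\begin{align*}
\W^\alpha_a&=\{W:\ |W(x)-W(y)|\le a|x-y|^\alpha\text{ for all }x,y\},\\
\C^j_a&=\{W\in C^\infty:\ \|W^{(i)}\|_\infty\le a\text{ for }1\le i\le j\}.
\end{align*}
Thus $\C^j_a\subset\W^1_a\subset\W^\alpha_a$, and Problem \ref{prob1} concerns $\W^1_{2a}$. Constants $c,C>0$ may change from line to line and never depend on $a$, $W$ or the policy.

\subsection{The control setting}
\begin{defn}\label{policy}
A \emph{policy} is a partition $0=p_0<\dots<p_J=1$ together with, for each $i<J$, a measurable rule assigning to the path $(X_t)_{t\le T_{p_i}}$ a bounded Borel function on $[p_i,p_{i+1})$. This function is the restriction of $U$ to that interval from then on. The \emph{value} of a class $\W$ is
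\[
\V(\W)=\inf_{\text{policies}}\ \sup_{W\in\W}\E\s .
\]
\end{defn}

The process is constructed one interval at a time. Up to $T_1$ we realise $s(X)$ as a time change of a reflecting Brownian motion $Z$ on $[0,\infty)$, started at $0$. If $W$ is random, it is independent of $Z$. We let $Z$ run for ever, and write $\ell_z(y)$ for its occupation density at $y$ when it first hits $z$. This is continuous in $y$ and nondecreasing in $z$. The occupation density of $X$ at time $T_x$ is
\begin{equation}\label{occ}
L_x(y)=e^{-V(y)}\ell_{s(x)}(s(y)).
\end{equation}
Let $\G_x$ be generated by $(X_t)_{t\le T_x}$ and $W|_{[0,x]}$.

We first record that the commute time identity of \cite[Theorem 2.4]{JH} survives.

\begin{lem}\label{commute}
For every policy, $\E\s=2\E[s(1)m(1)]$. Also, for $t,\beta>0$,
\[
\P\bigl(\s\le t,\ s(1)m(1)\ge\beta\bigr)\le 2t/\beta .
\]
\end{lem}
\begin{proof}
Condition on $W$. Let $\phi_+(x)=2\int_0^xm\,ds$ and $\phi_-(x)=2\int_x^1(m(1)-m)\,ds$, so that $\phi_+(1)+\phi_-(0)=2s(1)m(1)$. During $[T_{p_i},T_{p_{i+1}}]$ the process moves in a potential which is already fixed. Hence $\phi_+(X_t)-t$ is a local martingale there, and the conditional mean duration is $\phi_+(p_{i+1})-\phi_+(p_i)$. Likewise $\phi_-(X_t)-t$ is a local martingale on $[T_1,\s]$, whose conditional mean duration is $\phi_-(0)$. Adding gives the identity.

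By Fatou's lemma $\E\phi_+(X_{t\wedge T_1})\le t$, so $\P(T_1\le t,\ \phi_+(1)\ge\beta)\le t/\beta$. In the same way $\P(\s-T_1\le t,\ \phi_-(0)\ge\beta)\le t/\beta$. If $s(1)m(1)\ge\beta$, then $\phi_+(1)\ge\beta$ or $\phi_-(0)\ge\beta$.
\end{proof}

\begin{rem}
Over deterministic controls, the value of $\W^1_a$ is $4(\cosh a-1)/a^2$. Indeed, the average of the costs for $W(x)=\pm ax$ is
\[
2\iint\cosh(U(x)-U(y))\cosh(a(x-y))\,dx\,dy\ge2\iint\cosh(a(x-y))\,dx\,dy,
\]
and $U=0$ costs at most the right-hand side for every $W\in\W_a^1$.
\end{rem}

We shall use the following form of the Ray--Knight theorems \cite[Chapter XI, \S2]{RY}. Let $y=s(x)$, let $z$ be $\G_x$-measurable, and work conditionally on $\G_x$ on the event $\{z>y\}$.
\begin{itemize}
\item[(R1)] The process $(\ell_z(z-t))_{0\le t\le z-y}$ is the squared modulus of a planar Brownian motion started at $0$. So $\ell_z(y)$ is exponential with mean $2(z-y)$. Given $\ell_z(y)=l$, the variable $\ell_z(y+t)$ has the law of
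\[
\bigl|(1-d)\sqrt l\,e_1+\sqrt{t(1-d)}\,G\bigr|^2,\qquad d=t/(z-y),
\]
where $G$ is a standard planar Gaussian vector and $e_1=(1,0)$.
\item[(R2)] Given $\ell_z(y)=l$, the process $(\ell_z(y-t)-\ell_y(y-t))_{0\le t\le y}$ is a squared Bessel process of dimension $0$ started at $l$, and is independent of $(\ell_z(y+t))_{t\ge0}$.
\end{itemize}
The conditioning on $\G_x$ is justified by the strong Markov property of $Z$. The independence in (R2) is that of the excursions above and below $y$.

\subsection{Heuristic for the optimal order}
Since $s(1)m(1)=\iint e^{V(x)-V(y)}dx\,dy$, the controller wants to keep $V$ level. At time $T_x$ she can estimate $W(x)$ with a variance of order $\int dy/L_x(y)$, the integral being cut off where $L_x$ is smaller than a negative power of $a$. By (R1) this is the clock $\int dt/|\gamma_t|^2$ of a planar Brownian motion $\gamma$, run over $\ln a$ scales. As in Spitzer's winding law \cite{Sp}, it is of order $\ln^2a$.

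Thin barriers can multiply $s$, and so $L_x$, by a factor $b$ while leaving $m$ almost unchanged. They multiply the cost by $b$ and divide the variance by $b$. This suggests a cost $b\exp(Cb^{-1}\ln^2a)$, which is smallest when $b$ is of order $\ln^2a$. The proofs do not rely on this paragraph.

\section{The candidate policy}
In this section $W\in\W^\alpha_a$ is deterministic and $a$ is large, depending on $\alpha$. All constants are absolute.

\subsection{The basic rule}
Set
\[
n=\lceil a^{4/\alpha}\rceil,\qquad h=1/n,\qquad\delta=n^{-2/\alpha},\qquad x_i=ih,\qquad x_i'=x_{i+1}-\delta h .
\]
The cell $[x_i,x_{i+1})$ consists of a \emph{floor} $[x_i,x_i')$ and a \emph{wall} $[x_i',x_{i+1})$. The rule has a parameter $b\in[100,a^3]$. Observe that $W$ oscillates by at most $1/b$ on a cell and by at most $h$ on a wall.

At time $T_{x_i}$ the rule picks a number $U_i$, with $U_0=0$. It sets $U=U_i$ on the floor and $U=U_i+\ln(b/\delta)$ on the wall. For $x$ in the upper half of wall $k$, put
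\begin{equation}\label{est}
\widehat W_x=\sum_{i\le k}\ln\frac{bh+L_x(x_i+)}{bh+L_x(x_i'-)},\qquad
\widehat Q_x=\sum_{i\le k}\frac{h}{bh+L_x(x_i+)} .
\end{equation}
These are functionals of the observed path. Write $\langle\cdot\rangle_k$ for the average over $x$ in the upper half of wall $k$. The rule takes $U_{k+1}$ to be the point of $[-a,a]$ nearest to $-\langle\widehat W\rangle_k$. It also records $\bar Q_k=\langle\widehat Q\rangle_k$.

Define
\[
V_i=U_i+W(x_i),\qquad V_k^*=\max_{i\le k}|V_i|,\qquad H_k=h\sum_{i\le k}e^{|V_i|},\qquad r_i=bhe^{V_i}.
\]
Let $y_i=s(x_i)$, let $\rho_i$ be the $s$-measure of floor $i$, and let $y_i'$ be the image under $s$ of the midpoint of wall $i$. Then
\begin{equation}\label{geom}
\rho_i\le2r_i/b,\qquad y_i'-y_i\ge r_i/4,\qquad y_{k+1}\le2bH_k,\qquad m(x_{k+1})\le2H_k .
\end{equation}
For nonnegative $f$ we also have
\begin{equation}\label{avg}
bhe^{V_k}\langle f\circ s\rangle_k\le4\int_{y_k'}^{y_{k+1}}f(z)\,dz .
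\end{equation}
Inequality \eqref{avg} is the reason for averaging. It lets us replace the random level $s(x)$ by a deterministic one.

\subsection{Initial calculations}
Fix $z>0$ and call $i$ \emph{live} if $y_i'\le z$. For live $i$ put $l_i=\ell_z(y_i)$, $\omega_i=W(x_i')-W(x_i)$ and
\[
\Delta_i=\ln\frac{r_i+l_i}{r_ie^{\omega_i}+\ell_z(y_i+\rho_i)},\qquad
\kappa_i=\frac{r_i}{b(r_i+l_i)}\le\frac1b,\qquad d_i=\frac{\rho_i}{z-y_i}\le\frac8b .
\]
Let $\Delta(z)$, $Q(z)$ and $D(z)$ be the sums of $\Delta_i$, $\kappa_i$ and $d_i$ over the live $i$.

If $z=s(x)\in[y_k',y_{k+1})$, the live indices are $0,\dots,k$. By \eqref{occ}, $\widehat Q_x=Q(z)$ and $\widehat W_x=\sum_{i\le k}\omega_i+\Delta(z)$. The sum of the $\omega_i$ is within $1$ of $W(x_{k+1})\in[-a,a]$, so
\begin{equation}\label{err}
|V_{k+1}|\le1+\langle|\Delta\circ s|\rangle_k,\qquad |V_{k+1}|\le2a .
\end{equation}
For such $z$ and $i<k$ we have $d_i\le\frac8b\frac{y_{i+1}-y_i}{z-y_i}\le\frac8b\ln\frac{z-y_i}{z-y_{i+1}}$. Summing and using \eqref{geom},
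\begin{equation}\label{D}
D(z)\le\frac8b\Bigl(1+\ln\frac z{z-y_k}\Bigr)\le\frac{32t}b\qquad\text{if }t\ge\max(V_k^*,\ln n).
\end{equation}

Let $\F_i$ be generated by $\G_{x_i}$ and $(\ell_z(y))_{y\le y_i}$. This is a filtration. Whether $i$ is live is determined by $\F_i$, as are $r_i,\rho_i,\kappa_i$ and $d_i$, while $\Delta_i$ is $\F_{i+1}$-measurable. By (R2), the conditional law of $\ell_z(y_i+t)$ given $\F_i$ is the one in (R1) with $l=l_i$.

\begin{lem}\label{mart}
There is a constant $K\ge1$ such that, for $|\lambda|\le10$,
\[
\E\exp\bigl(\lambda\Delta(z)-KQ(z)-KD(z)\bigr)\le1 .
\]
\end{lem}
\begin{proof}
It suffices to prove $\E[e^{\lambda\Delta_i}|\F_i]\le1+K(\kappa_i+d_i)$ for live $i$. We condition on $\F_i$ and drop the index. By (R1), $e^{-\Delta}=1+Y$, where
\[
Y=\frac{r(e^\omega-1)-(2d-d^2)l}{r+l}+\frac{2(1-d)^{3/2}\sqrt{l\rho}}{r+l}\,G_1+\frac{\rho(1-d)}{r+l}\,|G|^2 .
\]
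The first term is bounded in modulus by $2\kappa+2d\le1/4$, since $|\omega|\le1/b$. The second is a centred Gaussian variable of variance at most $8\kappa$. The third lies in $[0,2\kappa|G|^2]$. Therefore
\[
|\E Y|+\E Y^2+\E Y^{10}\le C(\kappa+d),\qquad\P(Y<-1/2)\le e^{-1/(256\kappa)} .
\]
On $\{Y\ge-1/2\}$ we have $(1+Y)^{-\lambda}\le1-\lambda Y+C(Y^2+Y^{10})$. Always $1+Y\ge re^\omega/(r+l)\ge\kappa$, so on $\{Y<-1/2\}$ we have $(1+Y)^{-\lambda}\le1-\lambda Y+\kappa^{-10}+10$. Since $(\kappa^{-10}+10)e^{-1/(256\kappa)}\le C\kappa$, taking expectations finishes the proof.
\end{proof}

\begin{lem}\label{clock}
Let $\Lambda\ge\ln n$ and $z\le2be^\Lambda$. Let $Q^\Lambda(z)$ be the sum of $\kappa_i$ over the live $i$ with $V_i^*\le\Lambda$. Then $\E\exp(cb\Lambda^{-2}Q^\Lambda(z))\le2$.
\end{lem}
\begin{proof}
Write $Q^\Lambda(z)=\sum_j\tilde\kappa_j$, where $\tilde\kappa_j=\kappa_j$ for the indices counted and $\tilde\kappa_j=0$ otherwise. Put $r_*=bhe^{-\Lambda}$. If $j$ is counted, then $r_*\le r_j$ and $\E[\ell_z(y_j+t)|\F_j]\le l_j+2t$. By Jensen's inequality,
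\[
\E\Bigl[\int_{y_j}^{y_j+r_j/4}\frac{dy}{r_*+\ell_z(y)}\Bigm|\F_j\Bigr]\ge\frac{r_j/4}{r_j+l_j+r_j/2}\ge\frac{b\kappa_j}6 .
\]
These intervals are disjoint and lie below $z$. So, on $\{y_i<z\}$,
\begin{equation}\label{khas}
\E\Bigl[\sum_{j\ge i}\tilde\kappa_j\Bigm|\F_i\Bigr]\le\frac6b\int_{y_i}^z\E\Bigl[\frac1{r_*+\ell_z(y)}\Bigm|\F_i\Bigr]dy ,
\end{equation}
and on $\{y_i\ge z\}$ the left side vanishes.

Let $\zeta$ be a planar Gaussian vector with any mean and covariance $\sigma^2I$. Bounding its density by $1/(2\pi\sigma^2)$ on the disc of radius $\sigma$ gives
\[
\E\frac1{r_*+|\zeta|^2}\le\min\Bigl(\frac1{r_*},\ \frac{1+\ln(1+\sigma^2/r_*)}{\sigma^2}\Bigr).
\]
In (R1), $\sigma^2$ is within a factor $2$ of the distance from $y$ to the nearer end of $[y_i,z]$. Hence \eqref{khas} is at most $Cb^{-1}\ln^2(2+z/r_*)\le C_0\Lambda^2/b$, for a constant $C_0$.

Now $(\sum\tilde\kappa_j)^p\le p!\sum_{j_1\le\dots\le j_p}\tilde\kappa_{j_1}\cdots\tilde\kappa_{j_p}$. Conditioning successively, from the last index backwards, gives $\E[Q^\Lambda(z)^p]\le p!\,(C_0\Lambda^2/b)^p$. Sum the exponential series with $c=1/(2C_0)$.
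\end{proof}

\begin{lem}\label{stable}
There is a constant $K_1\ge100$ with the following property. Suppose that $\Lambda\ge\ln n$ and $K_1\Lambda^2\le b\le a^3$. Let $\nu$ be the first $k<n$ with $|V_k|>\Lambda$, and $\nu=n$ if there is none. Then
\begin{itemize}
\item[(i)] $\E H_{\nu-1}^2\le C$;
\item[(ii)] $\P(\bar Q_k>\Lambda/K\text{ for some }k<\nu)\le Ce^{-7\Lambda}$;
\item[(iii)] for $t\ge\Lambda$, $\ \P(V_k^*\le t<|V_{k+1}|\text{ and }\bar Q_k\le\Lambda/K\text{ for some }k)\le Ce^{-5t}$.
\end{itemize}
\end{lem}
\begin{proof}
Let $A(z)$ be the event that $z\in[y_k',y_{k+1})$ for some $k<\nu$. It is empty if $z>2be^\Lambda$. On $A(z)$ we have $Q(z)=Q^\Lambda(z)$. If $K_1$ is large, \eqref{D} gives $KD(z)\le1$ on $A(z)$, and Lemma \ref{clock} gives $\E[e^{10KQ(z)};A(z)]\le2$. By the Cauchy--Schwarz inequality and Lemma \ref{mart} with $\lambda=\pm10$, it follows that $\E[e^{5|\Delta(z)|};A(z)]\le C$. Integrate both bounds over $z\le2bt$, and use \eqref{avg}, \eqref{err} and Jensen's inequality. This yields, for $t\ge1$,
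\begin{equation}\label{sum}
\E\sum_{k<\nu,\ H_k\le t}he^{V_k}\bigl(e^{5|V_{k+1}|}+e^{10K\bar Q_k}\bigr)\le Ct .
\end{equation}

(i) Let $j$ be the first $k$ such that $H_k>t$ or $k=\nu-1$. For all real numbers $v,v'$,
\[
e^{4|v'|}\le\tfrac12e^{4|v|}+2e^ve^{5|v'|},
\]
because the second term suffices whenever the first does not. Apply this to $(V_k,V_{k+1})$ and sum over $k<j$. Since $V_0=0$, \eqref{sum} gives $\E[h\sum_{k\le j}e^{4|V_k|}]\le Ct$. By H\"older's inequality $\E H_j^4\le Ct$. Hence $\P(H_{\nu-1}>t)\le\P(H_j>t)\le Ct^{-3}$.

(ii) For $k<\nu$ we have $H_k\le e^\Lambda$ and $he^{V_k}\ge e^{-2\Lambda}$. Apply Markov's inequality to \eqref{sum} with $t=e^\Lambda$.

(iii) If $z\in[y_k',y_{k+1})$ and $V_k^*\le t$, then $z\le2be^t$, and $KD(z)\le t$ by \eqref{D}. By Lemma \ref{mart}, the expectation of $e^{10|\Delta(z)|-KQ(z)}$ on the event that such a $k$ exists is at most $2e^t$. Integrating as before,
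\[
\E\sum_{k:\,V_k^*\le t}he^{V_k}e^{10|V_{k+1}|-K\bar Q_k}\le Ce^{2t}.
\]
On the event in (iii), some term of the sum is at least $e^{7t}$.
\end{proof}

\subsection{Switching to higher walls}
Put
\[
\Lambda=\ln n,\qquad b_1=K_1\Lambda^2,\qquad b_2=K_1(2a)^2 .
\]
For large $a$ we have $b_1\le b_2\le a^3$. The rule with $b=b_2$ is safe but expensive: by \eqref{err}, Lemma \ref{stable}(i) applies with $2a$ in place of $\Lambda$ and with $\nu=n$, so that
\begin{equation}\label{safe}
\E H_{n-1}^2\le C\qquad\text{when }b=b_2 .
\end{equation}
The rule with $b=b_1$ is cheap but may occasionally lose track of $W$. The controller cannot see $V$, but she can see $\bar Q_k$.

The \emph{candidate policy} runs the rule with $b=b_1$ until the first $k\le n-2$ with $\bar Q_k>\Lambda/K$. Call this index $\sigma$, and put $\sigma=n-1$ if there is none. If $\sigma<n-1$, the policy starts the rule afresh at $x_{\sigma+1}$ with $b=b_2$. The sums in \eqref{est} then begin at $i=\sigma+1$, and the constant $U_\sigma$ is added to the resulting control.

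\begin{prop}\label{upper}
For every $W\in\W_a^\alpha$, the candidate policy has $\E\s\le C\ln^2n$.
\end{prop}
\begin{proof}
Up to index $\sigma$ the policy coincides with the rule which never switches, and Lemma \ref{stable} applies to that rule. Let $M=V_\sigma^*$ and $\Omega_0=\{\sigma=n-1,\ M\le\Lambda\}$. By \eqref{geom} and Lemma \ref{stable}(i),
\[
\E[s(1)m(1);\Omega_0]\le Cb_1 .
\]
By (iii), $\P(M>t)\le Ce^{-5t}$ for $t\ge\Lambda$. By (ii), $\P(\sigma<n-1,\ M\le\Lambda)\le Ce^{-7\Lambda}$. Hence
\[
\E[e^{2M};\Omega_0^c]\le Ce^{-3\Lambda}=Cn^{-3}.
\]

After a switch, the rule uses only occupation densities at levels above $x_{\sigma+1}$. These are unchanged if we delete the time spent below that level, which turns it into a reflecting boundary. Adding a constant to the potential does not affect the diffusion. So, given $\G_{x_{\sigma+1}}$, the variables $V_k-V_{\sigma+1}$, $k>\sigma$, are those of the basic rule with $b=b_2$ for the potential $W(x_{\sigma+1}+\cdot)-W(x_{\sigma+1})$. There are fewer than $n$ cells, which does not affect any of the estimates.

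Since $|V_{\sigma+1}|\le M+1$, \eqref{safe} gives $\E[H_{n-1}^2|\G_{x_{\sigma+1}}]\le Ce^{2M}$. This bound is trivial if there is no switch. As $s(1)m(1)\le4b_2H_{n-1}^2$, we obtain
\[
\E[s(1)m(1);\Omega_0^c]\le Cb_2n^{-3}\le C .
\]
Now apply Lemma \ref{commute}.
\end{proof}

\section{The minimax solution}
\subsection{A Gaussian potential}
Fix an arbitrary policy and an integer $N$. In this subsection we stretch space by $N$ and time by $N^2$, and \emph{cells} are the intervals $[i-1,i]$, $1\le i\le N$. For an interval $I$ define
\[
\Gamma(I)=s(I)m(I)/|I|^2 .
\]
Stretching does not change this ratio, and $\Gamma(I)\ge1$ by the Cauchy--Schwarz inequality.

Let $\varphi$ be a function with Lipschitz constant at most $2$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take
\begin{equation}\label{prior}
W(x)=\sum_{i=1}^N\xi_i\,\varphi(x-i+1),\qquad\xi_i\text{ independent }N(0,\varsigma^2).
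\end{equation}
By Girsanov's theorem, applied on each interval of the policy's partition in turn, the likelihood of the path up to $T_x$ relative to $W=0$ is $\prod_i\exp(\xi_iY_i-\frac12\xi_i^2J_i)$. Here $Y_i$ and $J_i$ are functionals of the path alone, and
\[
J_i=\tfrac14\int_0^{T_x}\varphi'(X_t-i+1)^2dt\le t_i,
\]
where $t_i$ is the time spent in cell $i$. Consequently:
\begin{equation}\label{post}
\begin{gathered}
\text{given the path up to $T_x$, the $\xi_i$ are independent and Gaussian,}\\
\text{with variances at least $(\varsigma^{-2}+t_i)^{-1}$.}
\end{gathered}
\end{equation}

Fix $\eta\in(0,1/2]$. Say that $\mathcal P(n,b)$ holds if, for all integers $0\le x\le N-n$,
\[
\P\bigl(\Gamma([x,x+n])<b\bigm|\G_x\bigr)\le\eta\quad\text{a.s.}
\]
Clearly $\mathcal P(1,1)$ holds. The next lemma says that $\Gamma$ doubles over a sufficient range of scales.

\begin{lem}\label{double}
There is a constant $K_\eta$ such that, for $b\ge1$ and an integer $k$, $\mathcal P(n,b)$ implies $\mathcal P(nk,2b)$ in each of the following cases.
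\begin{itemize}
\item[(a)] $\varsigma\ge1$ and $\ln k\ge K_\eta\sqrt\beta$, where $\beta=200b$.
\item[(b)] $k\ge\varsigma^{-4}$ and $\ln k\ge K_\eta\sqrt\beta$, where $\beta\ge1$ is such that, for each integer $x$, the $\G_x$-conditional probability that some cell above $x$ has $\Gamma>\beta$ is at most $\eta/4$.
\end{itemize}
\end{lem}
\begin{proof}
All probabilities are conditional on $\G_x$. Divide $I=[x,x+nk]$ into consecutive blocks $I_1,\dots,I_k$ of length $n$. Write
\[
s_v=s(I_v),\qquad m_v=m(I_v),\qquad z_v=s(x+nv),\qquad\G^v=\G_{x+nv}.
\]
Let $\mathcal B_v$ be the event $\{\Gamma(I_v)\le\beta\}$ in case (a). In case (b), let it be the event that every cell of $I_v$ has $\Gamma\le\beta$. For $u<v$ define
\[
A_{uv}=\mathcal B_v\cap\{1/200\le s_v/s_u\le200\}\cap\{z_v-z_u\le20ks_u\}\in\G^v .
\]

\emph{1. If $\Gamma(I)$ is small, many of the $A_{uv}$ occur.}
By $\mathcal P(n,b)$ and the Azuma--Hoeffding inequality, at least $2k/5$ blocks have $\Gamma(I_v)\ge b$, except with probability $e^{-k/50}$. Suppose that this is so and that $\Gamma(I)<2b$. At least $k/5$ of those blocks also satisfy $s_v\le10s(I)/k$ and $m_v\le10m(I)/k$. Each of these has
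\[
\Gamma(I_v)\le200b,\qquad s_v\ge\frac{bn^2}{m_v}\ge\frac{s(I)}{20k}.
\]
In case (b) we discard a further event of probability $\eta/4$, so that all the $\mathcal B_v$ occur. Then $A_{uv}$ occurs for every pair of these blocks, hence for at least $k^2/100$ pairs when $k\ge10$. By Markov's inequality it is therefore enough to show that, if $K_\eta$ is large,
\begin{equation}\label{goal}
\sum_{v>u}\P(A_{uv})\le\eta k/200\qquad\text{for each }u .
\end{equation}

Fix $u$. For $z\ge z_v$ and a cell $i$ of $I_v$, put
\[
t_i(z)=\int_{i-1}^i\ell_z(s(y))\,m(dy),\qquad q_v(z)=\sum_{i\text{ in }I_v}\frac1{\varsigma^{-2}+t_i(z)},\qquad\ell_v^*(z)=\sup_{[z_{v-1},z_v]}\ell_z .
\]
Note that $q_v$ is nonincreasing. Let $Q_v=\sum_{u<w<v}q_w(z_v)$. By \eqref{occ}, $Q_v$ is a functional of the path up to $T_{x+nv}$.

\emph{2. If $Q_v$ is large, $A_{uv}$ is unlikely.}
Condition on the path up to $T_{x+nv}$, and on all the $\xi_i$ except those of the cells between $I_u$ and $I_v$. This determines $U$ on both blocks. So $\ln(s_v/s_u)$ is a known quantity plus the sum of the remaining $\xi_i$. By \eqref{post} it is Gaussian with variance at least $Q_v$. Hence, for any $M>0$,
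\begin{equation}\label{anti}
\P(A_{uv},\ Q_v>M)\le\frac{2\ln200}{\sqrt{2\pi M}}\le\frac5{\sqrt M}.
\end{equation}
Also, on $A_{uv}$ we have $z_v\le z':=z_{v-1}+200s_u$, and $z'$ is $\G^{v-1}$-measurable. By (R1) and Doob's inequality, $\sup_{[z_{v-1},z']}\ell_{z'}$ has conditional mean at most $1600s_u$. Thus
\begin{equation}\label{init}
\P\bigl(A_{uv},\ \ell_v^*(z_v)>\sqrt k\,s_u\bigr)\le1600/\sqrt k .
\end{equation}

\emph{3. Few blocks remain.}
Let $\mathcal E$ be the set of $v>u$ such that $A_{uv}$ occurs, $Q_v\le M$ and $\ell^*_v(z_v)\le\sqrt k\,s_u$. Then $\{v\in\mathcal E\}\in\G^v$. Define
\[
F(z)=\sum_{v\in\mathcal E,\ z_v\le z}\min(1,q_v(z)).
\]
If $v'$ is the largest index in this sum, then $q_v(z)\le q_v(z_{v'})$ for the other indices, so they contribute at most $Q_{v'}\le M$. Therefore
\begin{equation}\label{F}
F(z)\le M+1\qquad\text{for all }z .
\end{equation}
We now bound the integral of $F$ from below. On $\mathcal B_v$,
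\begin{equation}\label{qv}
\min(1,q_v(z))\ge\frac1{\sqrt k+\beta\ell_v^*(z)/s_v}.
\end{equation}
In case (a) this follows from $q_v\ge n^2/(n+m_v\ell_v^*)$, which holds by convexity. In case (b), a cell $i$ of $s$-measure $\rho$ has $t_i\le\beta\ell_v^*/\rho$. It contributes at least $\rho/(\sqrt k\,s_v+\beta\ell_v^*)$ to $q_v$, and we sum over the cells.

Let $v\in\mathcal E$ and $z=z_v+ts_u$. By (R1), $\ell_z(z_v)=2ts_u\chi$, where $\chi$ is standard exponential given $\G^v$. A squared Bessel process of dimension $0$ started at $l$ is a martingale with variance $4lr$ at time $r$. By Doob's inequality its supremum on $[0,r]$ has mean at most $2l+4r$. So (R2) gives
\[
\E[\ell_v^*(z)\,|\,\G^v,\chi]\le(\sqrt k+4t\chi+800)s_u .
\]
By \eqref{qv}, $s_v\ge s_u/200$ and Jensen's inequality,
\[
\E[\min(1,q_v(z))\,|\,\G^v]\ge\frac c\beta\int_0^1\frac{dr}{\sqrt k+tr}=\frac c{\beta t}\ln\Bigl(1+\frac t{\sqrt k}\Bigr).
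\]
The integral of the right side over $\sqrt k\le t\le k$ is at least $c\beta^{-1}\ln^2k$. For these $t$ we have $z\le z_u+21ks_u$. Summing over $v$ and using \eqref{F},
\begin{equation}\label{few}
\frac{c\ln^2k}\beta\,\E|\mathcal E|\le\E\Bigl[\frac1{s_u}\int_{z_u}^{z_u+21ks_u}F(z)\,dz\Bigr]\le21k(M+1).
\end{equation}

Combining \eqref{anti}, \eqref{init} and \eqref{few},
\[
\frac1k\sum_{v>u}\P(A_{uv})\le\frac5{\sqrt M}+\frac{1600}{\sqrt k}+\frac{C\beta(M+1)}{\ln^2k}.
\]
Choosing first $M$ and then $K_\eta$ large gives \eqref{goal}.
\end{proof}

\begin{prop}\label{lower}
Let $\varsigma\ge1$. There is $c_\eta>0$ such that, for all large $N$ and every policy,
\[
\P\bigl(\Gamma([0,N])\ge c_\eta\ln^2N\bigr)\ge1-\eta .
\]
\end{prop}
\begin{proof}
Put $n_0=1$ and $n_{i+1}=n_i\lceil\exp(K_\eta\sqrt{200\cdot2^i})\rceil$. By Lemma \ref{double}(a), $\mathcal P(n_i,2^i)$ holds for each $i$. Summing a geometric series gives $\ln n_i\le C_\eta2^{i/2}$.

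Let $i$ be the largest index with $n_{i+1}\le N$. Since $N<n_{i+2}$, we have $2^i\ge c_\eta'\ln^2N$. Apply the lemma once more, to $\mathcal P(n_i,2^i)$ with $k=\lfloor N/n_i\rfloor$. With probability at least $1-\eta$ we get $\Gamma([0,n_ik])\ge2^{i+1}$. Finally $n_ik\ge N/2$, so $\Gamma([0,N])\ge\Gamma([0,n_ik])/4$.
\end{proof}

\subsection{The value}
We return to $[0,1]$, where $\Gamma([0,1])=s(1)m(1)$, and prove the main theorem.

\begin{thm}\label{result}
The following hold for all sufficiently large $a$, with policies as in Definition \ref{policy}. The constants, and how large $a$ must be, depend only on the parameters $\alpha,j,\eta,A$ that appear in each statement.
\begin{itemize}
\item[1.] For $\alpha\in(0,1]$ and $j\ge1$,
\[
c\ln^2a\le\V(\C_a^j)\le\V(\W_a^\alpha)\le C\ln^2a .
\]
Moreover, for $\eta>0$ and every policy, there is $W\in\C^j_a$ with $\P(\s\ge c\ln^2a)\ge1-\eta$.
\item[2.] Let $W=a\mathbf B$, where $\mathbf B$ is a standard Brownian motion which the controller does not see, and let $\E$ include the average over $\mathbf B$. Then
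\[
c\ln^2a\le\inf_{\text{policies}}\E\s\le C\ln^2a .
\]
\item[3.] Let $A>0$. Every policy whose control $U$ always has Lipschitz constant at most $Aa$ satisfies
\[
\sup_{W\in\W^1_a}\E\s\ge a^{c/\ln\ln a}.
\]
\end{itemize}
\end{thm}
\begin{proof}
1. The upper bound is Proposition \ref{upper}. For the lower bounds we may assume $\eta\le1/2$. Use \eqref{prior}, rescaled to $[0,1]$, with $\varphi$ smooth, $\varsigma=1$ and $N=\lfloor a^{1/(2j)}\rfloor$. The first $j$ derivatives of $W$ are bounded by $C\sqrt a\max_i|\xi_i|$, so $\P(W\in\C_a^j)\ge1/2$ for large $a$. Proposition \ref{lower}, with $\eta/4$ in place of $\eta$, and Lemma \ref{commute} give $\P(\s\le c\ln^2a)\le\eta/2$ for small enough $c$. Hence the conditional probability of this event given $W$ is at most $\eta$ for some $W\in\C_a^j$. Taking $\eta=1/2$ bounds the value from below.

2. Let $N=\lfloor a^2\rfloor$. Write $W=W_0+W_1$, where $W_1$ is the linear interpolation of $W$ at the multiples of $1/N$. Then $W_1$ is of the form \eqref{prior} with $\varsigma^2=a^2/N\ge1$, and is independent of $W_0$. Given $W_0$, the function $U+W_0$ is produced by a policy. So Proposition \ref{lower} and Lemma \ref{commute} give the lower bound.

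For the upper bound use the candidate policy for $\W^{1/4}_{a^4}$. Let $\|\cdot\|$ be the H\"older seminorm of exponent $1/4$. By Fernique's theorem \cite{F}, $\P(\|\mathbf B\|>t)\le Ce^{-ct^2}$. On $\{\|\mathbf B\|\le a^3\}$, Proposition \ref{upper} applies. The policy always has $|U|\le3a^4$, so on the complementary event $s(1)m(1)\le e^{8a\|\mathbf B\|}$. By the Cauchy--Schwarz inequality, that event contributes at most $Ce^{Ca^2-ca^6}$ to $\E\s$.

3. Use \eqref{prior} with $N=\lfloor a\rfloor$ and $\varsigma^{-2}=32\ln N$, and take $\eta=1/2$. Then $\P(\max_i|\xi_i|>1/2)\le2N^{-3}$, and outside this event $W\in\W_a^1$. If $|\xi_i|\le1/2$, then $V$ oscillates by at most $2A+1$ on cell $i$, so the cell has $\Gamma\le\beta:=e^{2A+1}$. The $\xi_i$ for cells above $x$ are independent of $\G_x$. Hence, for large $a$, Lemma \ref{double}(b) applies to every integer $k\ge k_0:=\lceil\varsigma^{-4}\rceil$ and every $b$.

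Let $i=\lfloor\ln N/\ln k_0\rfloor$. Apply the lemma $i-1$ times with $k=k_0$, and then once with $k=\lfloor N/k_0^{i-1}\rfloor$. As in Proposition \ref{lower}, $s(1)m(1)\ge2^{i-2}$ with probability at least $1/2$. Therefore
\[
\sup_{W\in\W_a^1}\E\s\ge2^{i-1}\bigl(\tfrac12-2N^{-3}\bigr),
\]
and $i\ge c\ln a/\ln\ln a$.
\end{proof}

\section{Concluding remarks and further problems}
The cost of learning is permanent. Once the potential is frozen, every later commute has mean $2\E[s(1)m(1)]$, the same as the first. So the barriers which were put up to gather information are paid for on every trip. By Brownian scaling, part 2 of Theorem \ref{result} with $a=\sqrt L$ gives the order $L^2\ln^2L$ for Brox's diffusion reflected at the ends of $[0,L]$.

We have found the order of the value but not a constant, and we do not know whether $\V(\W_a^1)/\ln^2a$ converges. Nor have we treated controls which are updated at a continuum of levels, although our lower bound is uniform in the number of decision levels.

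For part 3 we have no matching upper bound. It seems plausible that the true growth is a power of $a$. The same question arises for a birth and death chain with unknown transition probabilities, where a barrier cannot be thinner than one edge.

Finally, one could combine an unknown drift with the interior starting point of \cite{HJ}. The controller would then be learning both the potential and the set of levels which have to be crossed twice.

\end{document}
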